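# Online Prediction with Separable Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear prediction over a finite set of concepts in $\mathbb R^n$, with full information and losses in $[-1,1]^n$. We determine how far mirror descent with the best fixed separable regularizer can be from the minimax regret. For every concept class and every horizon $T\ge 2\lceil\log_2 n\rceil$, the ratio is $O(\sqrt{\log\log n})$. We construct classes of 0/1 vectors on which it is $\Omega(\sqrt{\log\log n})$ for $T\ge n^9$. On submodular base polyhedra, for the same two ranges of $T$, an explicit separable regularizer is optimal up to a constant, while the best uniformly separable one can lose a factor $\Omega(\sqrt n)$. The last bound is also tight.

## 1 Introduction

Many online learning problems ask for a sequence of combinatorial objects, such as permutations, spanning trees or paths. Let $\mathcal C\subset\mathbb R^n$ be a finite class of such concepts. At trial $t=1,\dots,T$ the player picks a random $c_t\in\mathcal C$, sees a loss vector $\ell_t$, and pays $c_t\cdot\ell_t$. The regret is the expected total payment minus that of the best fixed concept.

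Suehiro, Hatano, Kijima, Takimoto and Nagano [16] treat the case where $\mathcal C$ is the vertex set of a submodular base polyhedron. They run mirror descent, and show that its projection step takes polynomial time for *separable* regularizers $\Phi(x)=\sum_i\phi_i(x_i)$. Their regret bounds use the squared Euclidean norm and the entropy. Both are *uniformly separable*, meaning that all $\phi_i$ coincide.

In this paper, we ask how far this scheme can be improved by choosing the regularizer well. We let the regularizer, the learning rate and the starting point depend arbitrarily on $\mathcal C$ and $T$, and we compare the result with the minimax regret of the same class. Table 1 gives the answer.

| regularizers | cardinality-based polyhedra | all base polyhedra | all concept classes |
|---|---|---|---|
| uniformly separable | $\Theta(1)$ | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |
| separable | $\Theta(1)$ | $\Theta(1)$ | $\Theta(\sqrt{\log\log n})$ |

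**Table 1.** Worst-case ratio between the regret with the best regularizer and the minimax regret. The upper bounds hold for $T\ge2\lceil\log_2n\rceil$ and the lower bounds for $T\ge n^9$.

We take losses in $[-1,1]^n$. If all concepts have the same coordinate sum, this is equivalent to the range $[0,1]^n$ used in [16]. Base polyhedra and our lower-bound examples have this property.

Our main contribution is the bottom right entry. Separable regularizers are not optimal in general, even for 0/1 concepts, yet they never lose more than $O(\sqrt{\log\log n})$. Apart from the Euclidean bound $O(\sqrt n)$, all upper bounds use one scalar function, shifted and scaled in each coordinate. For base polyhedra the shifts and scales are explicit. For general classes we prove that they exist, and we make no claim about running time.

We now compare these results with earlier work. First, mirror descent with an unrestricted regularizer is nearly optimal [14]. For centrally symmetric sets, a regularizer that is optimal up to a constant can be computed in exponential time [7]. These regularizers need not be separable.

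Next, separable regularizers underlie Component Hedge [10] and the potential-based algorithms of [1]. Those papers prove optimality for particular classes, or in the worst case over classes. For every individual class, the best earlier ratio that we know is $O(\sqrt{\log n})$, which follows from the hyperbolic entropy [8] and inequality (2) below. Fan et al. [6] prove a tight ratio $\sqrt{\log n}$ for Hedge on 0/1 classes, under a different normalization of the losses. The root-logarithmic shape of our regularizer comes from Negrea et al. [13], who use it for the experts problem.

Finally, several lower bounds are known for restricted families of regularizers. Levy and Duchi [12] study when diagonal quadratic regularizers are optimal. Gupta, Moondra and Singh [9] give instances with sparse losses on which the Euclidean and entropic geometries are both suboptimal. Our lower bounds allow arbitrary functions $\phi_i$.

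## 2 Preliminaries

Let $n\ge2$, $d=\lceil\log_2n\rceil$ and $|\mathcal C|\ge2$. We write $P$ for the convex hull of $\mathcal C$ and $D_1$ for its $\ell_1$-diameter. We identify a player with its expected prediction $x_t\in P$, which is a function of $\ell_1,\dots,\ell_{t-1}$. Its regret against $u\in P$ is $\sum_t\ell_t\cdot(x_t-u)$. The minimax regret $V_T$ is the infimum over players of the supremum over $u$ and all loss sequences. Sequences shorter than $T$ are padded with zeros.

If each $\ell_t$ is random with mean zero given the earlier losses, then every player has expected loss zero. Hence
$$V_T\ge \mathbf E\max_{c\in\mathcal C}\Big(-\sum_t\ell_t\cdot c\Big).\tag{1}$$
Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs and $Z_\tau=\epsilon_1+\dots+\epsilon_\tau$. Khintchine's inequality [17] gives $\mathbf E|Z_\tau|\ge\sqrt{\tau/2}$. Taking $\ell_t=\epsilon_t\operatorname{sign}(c-c')$ for two concepts at distance $D_1$, we get
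$$V_T\ge D_1\sqrt{T/8}.\tag{2}$$

### 2.1 Base polyhedra

Let $f:2^{[n]}\to\mathbb R$ be submodular with $f(\emptyset)=0$, and write $x(S)=\sum_{i\in S}x_i$. The base polyhedron is
$$B(f)=\{x: x(S)\le f(S)\text{ for all }S,\ x([n])=f([n])\},$$
and its concepts are its vertices. The function $f$ is *cardinality-based* if $f(S)$ depends only on $|S|$. When $f([n])=0$, the greedy algorithm [5] gives
$$\max_{x\in B(f)}z\cdot x=\int_{-\infty}^{\infty}f(\{i:z_i>t\})\,dt.\tag{3}$$

### 2.2 Separable regularizers

Let $\Phi(x)=\sum_i\phi_i(x_i)$, where $\phi_i$ is strictly convex and continuous on a closed interval $\Gamma_i$, and $P\subseteq\prod_i\Gamma_i$. We assume that $\phi_i$ is continuously differentiable on an interval that contains the interior of $\Gamma_i$ and the $i$-th coordinate of every iterate. The Bregman divergence is $\Delta_\Phi(x,y)=\Phi(x)-\Phi(y)-\nabla\Phi(y)\cdot(x-y)$.

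**Algorithm 1** Mirror descent with parameters $\Phi$, $\eta>0$ and $x_1\in P$

For $t=1,\dots,T$:

1. Predict a random concept with mean $x_t$, and receive $\ell_t$.
2. Let $x_{t+1}=\arg\min_{x\in P}\{\eta\,\ell_t\cdot x+\Delta_\Phi(x,x_t)\}$.

This is the algorithm of [16], with its update and projection merged into one step. Let $\mathrm{Sep}_T$ be the infimum of its worst-case regret over separable $\Phi$ and all $\eta$ and $x_1$. Define $\mathrm{Uni}_T$ in the same way with uniformly separable $\Phi$. Then $V_T\le\mathrm{Sep}_T\le\mathrm{Uni}_T$.

We use the following standard bound, which holds for arbitrary real loss vectors.

**Proposition 1.** *Let each $\phi_i$ have a continuous positive second derivative. Suppose that $\max_P\Phi-\min_P\Phi\le D$ and that $\sum_i\ell_{t,i}^2/\phi_i''(x_i)\le G$ for all $t$ and all $x\in P$. With $x_1=\arg\min_P\Phi$ and $\eta=\sqrt{2D/(GT)}$, the regret is at most $\sqrt{2DGT}$.*

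*Proof.* The optimality of $x_{t+1}$ gives
$$\eta\ell_t\cdot(x_t-u)\le\Delta_\Phi(u,x_t)-\Delta_\Phi(u,x_{t+1})+\big[\eta\ell_t\cdot(x_t-x_{t+1})-\Delta_\Phi(x_{t+1},x_t)\big].$$
By Taylor's theorem, $\Delta_\Phi(x_{t+1},x_t)=\frac12\sum_i\phi_i''(z_i)(x_{t+1,i}-x_{t,i})^2$ for some $z\in P$. So the bracket is at most $\eta^2G/2$. Sum over $t$ and use $\Delta_\Phi(u,x_1)\le D$. □

### 2.3 Losses in $[0,1]^n$

Suppose that all concepts have the same coordinate sum. Then adding a multiple of $\mathbf 1$ to a loss vector changes neither the regret nor the iterates. Passing to losses in $[0,1]^n$ therefore halves each of $V_T$, $\mathrm{Sep}_T$ and $\mathrm{Uni}_T$.

Any class acquires a constant coordinate sum by *doubling*, that is, by the map $c\mapsto(c,\mathbf 1-c)$. The doubled game is the original game with losses in $[-2,2]^n$. A separable regularizer for the doubled class acts on the original class through the functions $\phi_i(v)+\phi_{n+i}(1-v)$. These coincide for all $i$ if the regularizer is uniformly separable. Hence doubling does not decrease $\mathrm{Sep}_T/V_T$ or $\mathrm{Uni}_T/V_T$. Neither does appending zero coordinates.

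## 3 Algorithm for general concept classes

In this section, we prove the upper bound for arbitrary classes.

**Theorem 2.** *For every finite $\mathcal C\subset\mathbb R^n$ and every $T\ge2d$,*
$$\mathrm{Sep}_T\le336\sqrt{1+\ln d}\;V_T .$$

### 3.1 Main structure

Let $\Lambda(v)=1+\ln(1+|v|)$, and define
$$\kappa(v)=(1+|v|)\sqrt{\Lambda(v)},\qquad \phi(v)=2\int_0^{|v|}\big(\sqrt{\Lambda(u)}-1\big)\,du .$$
Then $\phi''=1/\kappa$ and $0\le\phi\le2\kappa$. For $v>0$, the derivative $\kappa'=\sqrt\Lambda+1/(2\sqrt\Lambda)$ is positive and increasing, so $\kappa$ is convex on $\mathbb R$. For an integer $s\ge1$ we have $\Lambda(2^s)\le1+s\ln3\le2.1s$, and therefore
$$\kappa'(v)\le2\sqrt s\qquad(0<v\le2^s).\tag{4}$$

For centers $a\in\mathbb R^n$ and scales $m\in\mathbb R^n_{>0}$, let
$$\Phi_{a,m}(x)=\sum_im_i\,\phi\Big(\frac{x_i-a_i}{m_i}\Big),\qquad K_{a,m}(x)=\sum_im_i\,\kappa\Big(\frac{x_i-a_i}{m_i}\Big).$$

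**Lemma 1.** *If $K_{a,m}\le r$ on $\mathcal C$, then Algorithm 1 with $\Phi_{a,m}$, $\eta=2/\sqrt T$ and $x_1=\arg\min_P\Phi_{a,m}$ has regret at most $2r\sqrt T$.*

*Proof.* By convexity, $K_{a,m}\le r$ on $P$. Apply Proposition 1 with $D=2r$ and $G=r$. □

### 3.2 Centers and scales

Let $\pi$ be a distribution on $\mathcal C$, and let $c^1,c^2,\dots$ be independent samples from it. We measure the bounding box of $2^s$ samples by
$$\delta_s(\pi)=2^{-s}\sum_{i=1}^n\mathbf E\Big[\max_{b\le2^s}c^b_i-\min_{b\le2^s}c^b_i\Big],\qquad\text{and put}\qquad W=\sup_\pi\sum_{s\ge1}\frac{\delta_s(\pi)}{\sqrt s}.$$

**Lemma 2.** $\ \inf_{a,m}\max_{c\in\mathcal C}K_{a,m}(c)\le24W$.

*Proof.* Each term of $K_{a,m}(c)$ is a perspective of $\kappa$, so it is convex in $(a,m)$. By the minimax theorem, the left side equals
$$\max_\pi\sum_i\ \inf_{a_i,m_i}\mathbf E_{c\sim\pi}\Big[m_i\,\kappa\Big(\frac{c_i-a_i}{m_i}\Big)\Big].$$
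Fix $\pi$ and $i$. Let $a_i$ be a median of $c_i$, let $Y=|c_i-a_i|$, and put
$$p(t)=\Pr[Y>t],\qquad A_s=\int_0^\infty\min\{2^{1-s},p(t)\}\,dt .$$
If $\mathbf EY=0$, the $i$-th infimum is zero. Otherwise take $m_i=\mathbf EY=A_1$. Then
$$\mathbf E[m_i\kappa(Y/m_i)]=A_1+\int_0^\infty\kappa'(t/m_i)\,p(t)\,dt.$$
Suppose that $2^{-k}<p(t)\le2^{1-k}$ for an integer $k\ge1$. Markov's inequality gives $t/m_i<2^k$. By (4),
$$\kappa'(t/m_i)\,p(t)\le2\sqrt k\,p(t)\le2\sum_{s\ge1}\frac{\min\{2^{1-s},p(t)\}}{\sqrt s}.$$
Hence the $i$-th infimum is at most $3\sum_sA_s/\sqrt s$.

Now take $2^s$ samples of $c_i$. Among the first $2^{s-1}$, select one that is farthest from $a_i$. With conditional probability at least $1/2$, the last sample lies weakly on the other side of $a_i$. So the expected range of the samples is at least
$$\frac12\int_0^\infty\big(1-(1-p(t))^{2^{s-1}}\big)dt\ \ge\ \frac14\int_0^\infty\min\{1,2^{s-1}p(t)\}\,dt=\frac{2^sA_s}8 .$$
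Thus $A_s$ is at most eight times the $i$-th term of $\delta_s(\pi)$. Summing over $i$ completes the proof. □

### 3.3 A lower bound for all players

The adversary below samples $2^d$ concepts and repeatedly eliminates half of them.

**Lemma 3.** *For every $\pi$ and all positive integers $\tau_1,\dots,\tau_d$ with sum at most $T$,*
$$V_T\ge\sum_{s=1}^d\sqrt{\tau_s/8}\;\delta_s(\pi).$$

*Proof.* Draw independent concepts $c^b\sim\pi$, indexed by $b\in\{\pm1\}^d$. The adversary plays stages $s=d,d-1,\dots,1$, and stage $s$ fixes a sign $w_s$. At the start of stage $s$, the surviving indices are those with $b_k=w_k$ for all $k>s$. There are $M=2^s$ of them.

For each coordinate $i$, let $b^+(i)$ and $b^-(i)$ be survivors that maximize and minimize $c_i^b$, with ties broken uniformly at random. Put
$$h_i=\tfrac12\big(b^+(i)_s-b^-(i)_s\big)\in[-1,1].$$
The stage has $\tau_s$ trials with $\ell_t=-\epsilon_th$, where the $\epsilon_t$ are fresh signs. Let $w_s$ be the sign of their sum, decided by a fair coin if the sum is zero.

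We apply (1) with the concept $c^w$. Stage $s$ contributes $|\sum_t\epsilon_t|\;w_s\,h\cdot c^w$. Condition on the signs and coins of all stages. This fixes $w$ and the survivors, while the concepts remain independent samples from $\pi$.

Fix $i$, and let $E^+$ and $E^-$ be the expected maximum and minimum of $M$ samples of $c_i$. By symmetry, $\mathbf E[c_i^w\,\mathbb 1\{b^+(i)=b\}]$ equals $\beta=E^+/M$ for $b=w$. For each other survivor $b$ it equals $\beta'=(\mathbf Ec_i-\beta)/(M-1)$. The numbers $w_sb_s$ sum to $-1$ over the survivors $b\ne w$. Hence
$$\mathbf E[w_s\,b^+(i)_s\,c_i^w]=\beta-\beta'=\frac{E^+-\mathbf Ec_i}{M-1}.$$
The same identity holds with $b^-(i)$ and $E^-$. Subtracting the two and summing over $i$ gives $\mathbf E[w_s\,h\cdot c^w]\ge\delta_s(\pi)/2$. The lemma follows from $\mathbf E|Z_{\tau_s}|\ge\sqrt{\tau_s/2}$. □

*Proof of Theorem 2.* Let $H=\sum_{s\le d}1/s\le1+\ln d$ and $\tau_s=\lceil T/(2sH)\rceil$. These lengths sum to at most $T/2+d\le T$. By Lemma 3,
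$$\sqrt T\sum_{s\le d}\delta_s(\pi)/\sqrt s\le4\sqrt H\,V_T.$$
Since $\delta_s(\pi)\le n2^{-s}D_1$, the terms with $s>d$ sum to at most $D_1$. By (2), $W\sqrt T\le(4\sqrt H+\sqrt8)V_T\le7\sqrt H\,V_T$. Lemmas 1 and 2 give $\mathrm{Sep}_T\le48W\sqrt T$. □

## 4 Algorithm for base polyhedra

In this section, we show that submodularity removes the factor $\sqrt{\log\log n}$.

**Theorem 3.** *Let $P=B(f)$ and $T\ge d$. With the parameters (5) below, the algorithm of Lemma 1 has regret $O(V_T)$, with an absolute constant. If $f$ is cardinality-based, its regularizer is uniformly separable.*

Translate $P$ so that it contains the origin. Then $f\ge0$ and $f([n])=0$. If $f$ is cardinality-based, we translate along $\mathbf 1$, which preserves this property.

Let $R_p$ contain each element of $[n]$ independently with probability $p$, and define
$$F(p)=\mathbf Ef(R_p),\qquad \mu_i(p)=\mathbf E\big[f(R_p\cup\{i\})-f(R_p\setminus\{i\})\big].$$
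Then $F'=\sum_i\mu_i$. By submodularity each $\mu_i$ is nonincreasing, so $F$ is concave. Thus $G(p)=F(p)+F(1-p)$ is concave, vanishes at $0$, and is nondecreasing on $[0,1/2]$. Put $G_s=G(2^{-s})$ and $w_{i,s}=\mu_i(2^{-s})-\mu_i(1-2^{-s})\ge0$. We choose
$$a_i=\mu_i(1/2),\qquad m_i=\frac{G_1}n+\sum_{s=1}^d4^{-s}w_{i,s}.\tag{5}$$

We compare both the regret and $V_T$ with $\Sigma=\sum_{s=1}^dG_s/\sqrt s$. The first step of the next proof is a standard argument from the study of correlation gaps (see [2, 4]).

**Lemma 4.** $K_{a,m}(x)\le14\Sigma$ *for all $x\in B(f)$.*

*Proof.* Fix $A\subseteq[n]$. The function $p\mapsto\mathbf Ef(R_p\cup A)$ is concave and vanishes at $1$. Together with submodularity, this gives
$$(1-p)\,x(A)\le(1-p)f(A)\le\mathbf Ef(R_p\cup A)\le F(p)+(1-p)\sum_{i\in A}\mu_i(p).$$
Hence $\sum_i(x_i-\mu_i(p))^+\le2F(p)$ for $p\le1/2$. The same argument, applied to $-x$ and $S\mapsto f([n]\setminus S)$, gives $\sum_i(\mu_i(1-p)-x_i)^+\le2F(1-p)$. Since $\mu_i(1-p)\le a_i\le\mu_i(p)$, we obtain
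$$\sum_i\big(|x_i-a_i|-w_{i,s}\big)^+\le2G_s.\tag{6}$$

For $s=1$, this says that $\|x-a\|_1\le2G_1$. In particular, $G_1>0$ and $|x_i-a_i|/m_i\le2n\le4^d$. By concavity, $\sum_iw_{i,s}=G'(2^{-s})\le2^sG_s$, so $\sum_im_i\le2G_1$.

By (4), $\kappa'\le3\sqrt{s+1}$ on $(0,4^{s+1}]$ for every $s\ge0$. Comparing slopes, we get
$$\kappa(v)\le1+3v+3\sum_{s=1}^d\frac{(v-4^s)^+}{\sqrt s}\qquad(0\le v\le4^d).$$
As $4^sm_i\ge w_{i,s}$, inequality (6) yields $K_{a,m}(x)\le2G_1+6G_1+6\Sigma\le14\Sigma$. □

**Lemma 5.** *If $T\ge d$, then $V_T\ge\Sigma\sqrt T/91$.*

*Proof.* Let all losses be independent uniform signs. By (1), (3) and the symmetry of $Z_T$,
$$V_T\ge\int_0^\infty G(\Pr[Z_T>t])\,dt.$$
Since $\mathbf EZ_\tau^4\le3\tau^2$, the Paley–Zygmund inequality gives $\Pr[Z_\tau\ge\sqrt\tau/2]\ge3/32>2^{-4}$. For $k\le T$, split the trials into $k$ blocks of length at least $T/(2k)$. This shows that $\Pr[Z_T\ge\sqrt{kT/8}]\ge2^{-4k}$.

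Take $k=\lceil s/4\rceil$ with $s\le d$. For $0\le t<\sqrt{sT/32}$ we get $2^{-s-3}\le\Pr[Z_T>t]\le1/2$, so the integrand is at least $G_s/8$. The interval from $\sqrt{(s-1)T/32}$ to $\sqrt{sT/32}$ has length at least $\sqrt{T/32}/(2\sqrt s)$. Sum over $s$ and note that $16\sqrt{32}<91$. □

*Proof of Theorem 3.* By Lemmas 1, 4 and 5, the regret is at most $28\Sigma\sqrt T\le2548\,V_T$. If $f$ is cardinality-based, then $a_i$ and $m_i$ do not depend on $i$. □

The parameters (5) can be estimated by sampling. Every marginal value of $i$ is the $i$-th coordinate of a vertex, so it lies within $2G_1$ of $a_i$. Also $0\le f\le4G_1$. By Hoeffding's inequality, polynomially many evaluations of $f$ give all parameters within $G_1/(2n)$ with high probability. Since $m_i\ge G_1/n$, such errors change $K_{a,m}$ by at most a constant factor.

## 5 Lower bounds for separable regularizers

In this section, we construct the examples for Table 1.

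### 5.1 Two constraints on the regularizer

We absorb $\eta$ into $\Phi$, and write $\theta=\nabla\Phi$ and $\theta_i=\phi_i'$. For an interval $I$, let $\theta_i[I]$ be the increase of $\theta_i$ over $I$. Let $P\subseteq[0,1]^n$ and $0<\rho\le1/4$. Call a point $y$ *deep* if $y+[-2\rho,2\rho]^n\subseteq P$.

The next lemma says that a regularizer with small regret can be neither too steep nor too flat.

**Lemma 6.** *Let $T\ge6/\rho^2$. Suppose that Algorithm 1 with a separable $\Phi$ has worst-case regret $R<\rho^3T/24$.*

*(i) Let $(Y,U)$ be a finitely supported random pair with $Y$ deep, $U\in P$ and $\mathbf EU=\mathbf EY$. Then $\mathbf E[\theta(Y)\cdot(U-Y)]\le R$.*

*(ii) For every deep $y$ and every $i$, the equation $\theta_i(y_i+s)=\theta_i(y_i)+\frac12$ has a solution $s=s_i(y_i)\in(0,\rho)$. Moreover, $\sum_is_i(y_i)\le16R/T$.*

*Proof.* Suppose that $y\in P$ and $\|\theta(x_t)-\theta(y)\|_\infty\le1$. Then the loss $\ell_t=\theta(x_t)-\theta(y)$ gives $x_{t+1}=y$. Each $\theta_i$ is continuous and monotone along a segment. So the adversary can *steer* the iterate along the segment from $x$ to $y$ in $\lceil\|\theta(y)-\theta(x)\|_1\rceil$ trials. In each of these trials,
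$$\ell_t\cdot(x_t-y)=(\theta(x_{t+1})-\theta(x_t))\cdot(y-x_t)\ge0.$$
Hence their total regret against any $u\in P$ is at least
$$(\theta(y)-\theta(x))\cdot(u-y).\tag{7}$$

We claim that every deep $y$ satisfies $\|\theta(y)-\theta(x_1)\|_1<T/4$. Otherwise, steer from $x_1$ toward $y$, and stop at the point $z$ with $\|\theta(z)-\theta(x_1)\|_1=T/4$. By (7), the regret against $u=y+\rho\operatorname{sign}(y-x_1)$ is at least $\rho T/4>R$, a contradiction. So every deep point can be reached within $T/2$ trials.

For (i), steering to $Y$ gives $R\ge(\theta(Y)-\theta(x_1))\cdot(U-Y)$. Now take expectations.

For (ii), we measure the regret against $y$. By (7), steering to $y$ always contributes a nonnegative amount. We first steer there from $x_1$, which leaves at least $T/2$ trials.

Suppose that $\theta_i(y_i+\rho)-\theta_i(y_i)\le1/2$ for some $i$. Starting from $y$, play the losses $-e_i$ and $e_i$, and let $y'$ and $y''$ be the resulting iterates. The point $y'$ minimizes $-x_i+\Delta_\Phi(x,y)$ over $P$, and $\Delta_\Phi(y+\rho e_i,y)\le\rho/2$. Hence $y'_i\ge y_i+\rho/2$, and the two trials have regret at least $\rho/2$.

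We next bound the time needed to return to $y$. Consider any step from $x$ to $x'$ with loss $\ell$, and put $g=\theta(x')-\theta(y)$ and $h=\theta(x)-\theta(y)-\ell$. Optimality gives $(g-h)\cdot(u-x')\ge0$ for all $u\in P$. Take $u=y-\rho\operatorname{sign}(g)$. Since $g\cdot(y-x')\le0$ and $\|u-x'\|_\infty\le1$, we get $\rho\|g\|_1\le\|h\|_1$. Applying this twice gives
$$\|\theta(y'')-\theta(y)\|_1\le(1+1/\rho)/\rho\le2/\rho^2.$$
So the two trials and the return to $y$ take at most $3/\rho^2$ trials in total. This cycle can be repeated $\lfloor\rho^2T/6\rfloor\ge\rho^2T/12$ times. The regret is then at least $\rho^3T/24$, a contradiction.

Thus all $s_i=s_i(y_i)$ exist. The losses $-\frac12\mathbf 1$ and $\frac12\mathbf 1$ move the iterate from $y$ to $y+(s_1,\dots,s_n)$ and back, with regret $\frac12\sum_is_i$. Repeating them $\lfloor T/4\rfloor\ge T/8$ times proves (ii). □

We will average (ii) over intervals. Suppose that $s_i$ is defined on an interval $I$. Cut $I$ into at most $2\theta_i[I]+1$ pieces, on each of which $\theta_i$ increases by at most $1/2$. On a piece with right end $v'$, we have $s_i(v)\ge v'-v$. Integrating and using the Cauchy–Schwarz inequality, we get
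$$\frac1{|I|}\int_Is_i(v)\,dv\ge\frac{|I|}{2(2\theta_i[I]+1)}.\tag{8}$$

### 5.2 Uniformly separable regularizers

Boxes with unequal sides are known to favor per-coordinate learning rates [15]. Here we place many short sides inside one long side, so that no single function can suit them all.

**Theorem 4.** *Every class satisfies $\mathrm{Uni}_T=O(\sqrt n)\,V_T$. For every sufficiently large $n$, there is a base polyhedron in $\mathbb R^n$ with $\mathrm{Uni}_T=\Omega(\sqrt n)\,V_T$ for all $T\ge n^9$.*

*Proof.* Online gradient descent has regret $O(D_2\sqrt{nT})$, where $D_2\le D_1$ is the Euclidean diameter [18, 16]. With (2), this proves the first claim.

Let $N=\lfloor n/2\rfloor-1$ and $\rho=1/(8N)$. Divide $[\frac14,\frac34]$ into equal intervals $I_1,\dots,I_N$. Let $P$ be the box with one side $[0,1]$, indexed by $0$, and $N$ sides obtained by extending each $I_i$ by $2\rho$ at both ends. The side lengths sum to $2$. Gradient descent, tuned separately for each side, gives $V_T=O(\sqrt T)$.

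Take a uniformly separable regularizer with worst-case regret $R$. We show that $R\ge\sqrt{NT}/80$. If $R\ge\rho^3T/24$, this follows from $T\ge n^9$. Otherwise Lemma 6 applies.

Let $\Theta$ be the increase of the common derivative over $[\frac14,\frac34]$. In part (i), let $(Y_0,U_0)$ be $(\frac14,0)$ or $(\frac34,1)$ with equal probability, and fix $Y_i=U_i\in I_i$ for $i\ge1$. This gives $\Theta\le8R$. In part (ii), let $y_0=\frac12$ and let $y_i$ be uniform on $I_i$. By (8),
$$\frac{16R}T\ge\frac1{4N}\sum_{i=1}^N\frac1{2\theta_i[I_i]+1}\ge\frac N{4(2\Theta+N)}\ge\frac N{4(16R+N)}.$$
Write $R=\sigma\sqrt{NT}$. Since $N\le T$, we get $1\le64\sigma(16\sigma+1)$, and so $\sigma\ge1/80$.

Finally, double the box. A side $[l,u]$ becomes the base polyhedron on two elements $i,i'$ with $f(\{i\})=u$, $f(\{i'\})=1-l$ and $f(\{i,i'\})=1$. A product of base polyhedra is a base polyhedron. Append a zero coordinate if $n$ is odd, and apply Section 2.3. □

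### 5.3 Separable regularizers

We now show that Theorem 2 is tight.

**Theorem 5.** *For every sufficiently large $n$, there is a class $\mathcal C\subseteq\{0,1\}^n$ with constant coordinate sum such that*
$$\mathrm{Sep}_T=\Omega\big(\sqrt{\log\log n}\big)\,V_T\qquad\text{for all }T\ge n^9 .$$

The class has $J$ blocks of coordinates with very different densities. A separable regularizer pays for all $J$ blocks, whereas the best player pays only as much as for $O(\sqrt J)$ of them.

Fix $J\ge1$. For $j=1,\dots,J$, let $L_j=4^j$ and $p_j=2^{-L_j}$. Let $\mathbb F$ be the field with $q=2^{2L_J}$ elements, let $Q=q^5$, and fix a bijection $\iota:\mathbb F\to\{0,\dots,q-1\}$.

Choose $\xi_j:\mathbb F\to[0,1]$ that equals $2^{-k}$ on a fraction $2^kp_j/L_j$ of $\mathbb F$, for $k=0,\dots,L_j-1$, and equals $0$ elsewhere. These fractions are multiples of $1/q$ and sum to less than $1$, so such a function exists. Its mean is $p_j$, and $q\xi_j$ is integer-valued.

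Block $j$ consists of $2^{L_j-j}$ copies of $\mathbb F^5$. Its size $n_j$ satisfies $n_jp_j=2^{-j}Q$. The total dimension $n_0=\sum_jn_j$ satisfies $8QJ\le n_0\le q^6/2$. For $b,b'\in\mathbb F$, the concept $c^{b,b'}\in\{0,1\}^{n_0}$ equals $1$ at a coordinate $(u,v,u',v',v'')$ of block $j$ if and only if
$$\iota(u'+b'v'+bv'')<q\,\xi_j(u+bv).$$
Let $\mathcal C_J$ consist of these $q^2$ concepts, the zero vector and the $n_0$ unit vectors.

We need three lemmas. The first bounds every separable regularizer from below.

**Lemma 7.** *For $\mathcal C_J$ and $T\ge n_0^9$, we have $\mathrm{Sep}_T\ge QJ\sqrt T/600$.*

*Proof.* Let $\rho=1/(8n_0)$, and take a separable regularizer with worst-case regret $R$. If $R\ge\rho^3T/24$, the bound follows from $QJ\le n_0/8$ and $T\ge n_0^9$. Otherwise Lemma 6 applies.

Let $c$ be uniform among the $c^{b,b'}$, with mean $\bar c$. Let $\bar c^{\,b}$ be the average of $c^{b,b'}$ over $b'$. Call a coordinate *good* if $v\ne0$ and $v'\ne0$. At least half of each block is good. For a good coordinate $i$ in block $j$, write $p(i)=p_j$ and $L(i)=L_j$. Then $\bar c^{\,b}_i=\xi_j(u+bv)$, and $u+bv$ is uniform when $b$ is. In particular, $\bar c_i=p(i)$.

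Let $\alpha=2\rho\mathbf 1+\bar c/4$. Since $[0,1/n_0]^{n_0}\subseteq P$, the point $\alpha+x/4$ is deep for every $x\in P$. Put $\Theta_i=\theta_i(\alpha_i+\frac14)-\theta_i(\alpha_i)$.

Apply part (i) to $Y=\alpha+c/4$ and $U=2\rho\mathbf 1+c/2$. Here $U-Y=(c-\bar c)/4$, so $\sum_i\bar c_i(1-\bar c_i)\Theta_i\le4R$. Hence
$$\sum_{i\text{ good}}p(i)\,\Theta_i\le8R.\tag{9}$$

Apply part (ii) to $y=\alpha+\tau\bar c^{\,b}/4$, where $b$ and $\tau$ are independent and uniform on $\mathbb F$ and $[\frac12,1]$. This point is deep because $0\in P$. Let $i$ be good and $0\le k<L(i)$. With probability $2^kp(i)/L(i)$, the value $y_i$ is uniform on $I_k=\alpha_i+[2^{-k-3},2^{-k-2}]$. These intervals have disjoint interiors and lie in $[\alpha_i,\alpha_i+\frac14]$. By (8),
$$\mathbf E\,s_i(y_i)\ge\frac{p(i)}{16L(i)}\sum_k\frac1{2\theta_i[I_k]+1}\ge\frac{p(i)L(i)}{16\,(2\Theta_i+L(i))}.$$
Therefore
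$$\sum_{i\text{ good}}\frac{p(i)L(i)}{2\Theta_i+L(i)}\le\frac{256R}T.\tag{10}$$

Let $S=\sum_{i\text{ good}}p(i)\sqrt{L(i)}$. Then $S\ge\frac12\sum_jn_jp_j2^j=QJ/2$. Also $\sum_{i\text{ good}}p(i)L(i)\le2^JS\le S\sqrt T$. By (9), (10) and the Cauchy–Schwarz inequality,
$$S^2\le\big(16R+S\sqrt T\big)\cdot\frac{256R}T .$$
With $R=\sigma S\sqrt T$, this reads $1\le256\sigma(16\sigma+1)$. So $\sigma\ge1/300$. □

The good player is built from an algorithm for experts whose sorted losses decay slowly. Kwon and Perchet [11] treat the related case of sparse outcomes.

**Lemma 8.** *Consider $N\ge2$ experts. Suppose that in each trial, after a common constant is subtracted from all losses, the $r$-th largest absolute loss is at most $A/\sqrt{1+\ln r}$ for every $r$. Then some player has regret at most $A\sqrt{12T\ln\ln(2eN)}$.*

*Proof.* For $x$ in the probability simplex, let $w_b=(x_b+1/N)/2$. Use the regularizer $\sum_b\psi(x_b)$ given by
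$$\psi(0)=0,\qquad\psi'(x_b)=-2\ln\ln(e/w_b),\qquad\text{so that}\qquad1/\psi''(x_b)=w_b\ln(e/w_b).$$
Since $-2\ln\ln(2eN)\le\psi'\le0$, its range on the simplex is at most $D=2\ln\ln(2eN)$.

The common constant affects neither the iterates nor the regret, so let $g$ be the shifted loss vector. Number the experts so that $|g_1|\ge|g_2|\ge\cdots$. The inequality $w\ln(z/w)\le z/e$ with $z=r^{-2}$ gives $w_r\ln(e/w_r)\le w_r(1+2\ln r)+r^{-2}/e$. As $\sum_rw_r=1$,
$$\sum_rg_r^2\,w_r\ln(e/w_r)\le A^2\Big(2+\frac1e\sum_rr^{-2}\Big)\le3A^2 .$$
Apply Proposition 1 with $G=3A^2$. □

**Lemma 9.** *For $\mathcal C_J$ and every $T$, we have $V_T=O(Q\sqrt{JT})$.*

*Proof.* Write $\mathbf E_j$ for the average over the coordinates of block $j$. Call vectors $z^1,\dots,z^r$ a *sparse orthogonal family* if, for all $j$ and all $k\ne k'$,
$$\mathbf E_j|z^k|\le2p_j,\qquad\mathbf E_j(z^k)^2\le p_j,\qquad\mathbf E_j[z^kz^{k'}]=0.$$
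For such a family and any signs, the triangle and Cauchy–Schwarz inequalities give
$$\Big\|\sum_k\pm z^k\Big\|_1\le\sum_jn_j\min\{2rp_j,\sqrt{rp_j}\}\le2Qr\sum_j2^{-j}\min\Big\{1,\sqrt{2^{L_j}/r}\Big\}.$$
Let $\lambda=\log_2r$. In the last sum, the terms with $L_j>\lambda/2$ contribute at most $\min\{1,\sqrt{8/\lambda}\}\le2.6/\sqrt{1+\ln r}$. The other terms contribute at most $r^{-1/4}\le1.2/\sqrt{1+\ln r}$. Hence
$$\Big\|\sum_k\pm z^k\Big\|_1\le\frac{8Qr}{\sqrt{1+\ln r}}.\tag{11}$$
For $\ell\in[-1,1]^{n_0}$, the right side also bounds $\sum_k|\ell\cdot z^k|$. Every subfamily is again sparse orthogonal. So the numbers $\ell\cdot z^k$ satisfy the hypothesis of Lemma 8 with $A=8Q$.

First fix $b$. Let $\zeta^b$ be the vector with entries $\xi_j(u+bv)$. Given $u,v,v''$, the elements $u'+b'v'+bv''$ for $b'\in\mathbb F$ are uniform and pairwise independent. Hence $\{c^{b,b'}-\zeta^b\}_{b'}$ is a sparse orthogonal family. Lemma 8 gives an inner player whose predictions $x_t^b\in\operatorname{conv}\{c^{b,b'}:b'\in\mathbb F\}$ have regret $O(Q\sqrt{JT})$ against every $c^{b,b'}$. Here we used $\ln\ln(2eq)=O(J)$.

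Next let $\zeta$ be the vector equal to $p_j$ on block $j$, and take any map $\beta:\mathbb F\to\mathbb F$. For a random coordinate of a block, the pairs
$$\big(u+bv,\ u'+\beta(b)v'+bv''\big),\qquad b\in\mathbb F,$$
are uniform on $\mathbb F^2$ and pairwise independent. Hence $\{c^{b,\beta(b)}-\zeta\}_b$ is a sparse orthogonal family. By convexity of the norm, (11) also holds for every subfamily of $\{x_t^b-\zeta\}_b$. So Lemma 8 applies with the $q$ inner players as experts. The resulting player has regret $O(Q\sqrt{JT})$ against all $c^{b,b'}$.

It remains to include the zero vector and the unit vectors. Hedge on $N$ experts with losses in $[-B,B]$ has regret $O(B\sqrt{T\ln N})$ [3]. We run it once on these $n_0+1$ concepts, and once more to combine the result with the player above. All concepts have $\ell_1$-norm at most $Q$. The additional regret is $O(\sqrt{T\ln n_0}+Q\sqrt T)=O(Q\sqrt T)$. □

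*Proof of Theorem 5.* Take the largest $J$ with $q^6=2^{12\cdot4^J}\le n$. Then $J=\Theta(\log\log n)$ and $2n_0\le n$. By Lemmas 7 and 9, the class $\mathcal C_J$ has $\mathrm{Sep}_T/V_T=\Omega(\sqrt J)$ for $T\ge n^9$. Double it and append zero coordinates, as in Section 2.3. □

## 6 Conclusion

For horizons $T\ge n^9$, we determined the worst-case cost of requiring a separable regularizer. It is a constant factor on base polyhedra and $\Theta(\sqrt{\log\log n})$ on general concept classes. Requiring the same function in every coordinate costs $\Theta(\sqrt n)$, already on base polyhedra.

Our lower bounds concern a regularizer and a learning rate that are fixed in advance. It is open whether Theorem 5 extends to separable regularizers that adapt to the observed losses. Another open problem is to attain the bound of Theorem 2 in polynomial time, given only a linear optimization oracle for $\mathcal C$.
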